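# On the Variation over Time of Optimal (s, S) Inventory Policies: A Limit Law for Large Set-up Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Veinott [17] asked how the optimal parameters of a nonstationary $(s,S)$ model move over time as the data change, and answered the question for certain bounds on them. We determine the motion of the parameters themselves, as the set-up cost $K\to\infty$, during a stationary stretch that precedes a change in the data. We assume backlogging, no discounting, a one period cost that is linear outside a bounded interval, and a demand density with compact support in $(0,\infty)$. The later data are subject only to mild conditions, chiefly that $(s,S)$ policies be optimal. At a distance of $n$ periods from the change, the two parameters differ from their stationary values by oppositely signed multiples of one solution of Burgers' equation. The error tends to zero uniformly for $n\ge\eta K$, for each $\eta>0$. Under a nondegeneracy condition the solution is a logarithmic derivative of a theta function, so that the size and nature of the change affect only the phase of the oscillation. The formula then extends, with error $o(K/n)$, to $\sqrt K\ll n\ll K$, apart from an arbitrarily small fraction of each order cycle. For unimodal costs we deduce the exact asymptotic length of the planning horizon needed for a fixed tolerance. It is proportional to $K$, although an order cycle lasts only of order $\sqrt K$ periods.

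## 1. Formulation of the model

We consider the single product, periodic review model of [17] with backlogging and without discounting. The data are stationary up to some time and may then change. Periods are numbered backward, so that *date* $n\ge1$ is the period which begins $n$ periods before the change. At each such date an order costs $K$, and $G(y)$ is the expected one period cost when the stock on hand and on order after ordering is $y$. Linear purchase costs are absorbed as in [17].

Let $F(x)$ be the minimal expected cost from the change onward when the stock at that time is $x$. With $f_0=F$, the optimality equations are

$$J_n(y)=G(y)+Ef_{n-1}(y-D),\qquad f_n(x)=\min\Big\{J_n(x),\;K+\inf_{y\ge x}J_n(y)\Big\}.\tag{1}$$

We make the following assumptions.

(i) The demands at dates $n\ge1$ are independent copies of a random variable $D$ which has a density and takes values in $[a,b]$, where $0<a<b$. Its mean is $\mu$ and its variance is $\sigma^2$.

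(ii) $G$ is continuous, $G(y)=hy$ for $y\ge c$, and $G(y)=-py$ for $y\le-c$, where $h,p,c>0$.

(iii) $F$ is continuous, $F$ is nonincreasing on $(-\infty,-c]$, and $F(x)\le F(x')+K$ for $x\le x'$. For each $n\ge1$ there are numbers $s_n\le S_n$ such that $S_n$ minimizes $J_n$ and

$$f_n(x)=K+J_n(S_n)\quad(x\le s_n),\qquad f_n(x)=J_n(x)\quad(x\ge s_n).\tag{2}$$

Linear holding and backlog costs give (ii), for any fixed lead time, after the origin is moved and a constant is subtracted. A lump sum charge for stockouts may be added.

We call a function $F$ satisfying (iii) a *future*. Condition (iii) holds if the whole model satisfies the hypotheses of Scarf [14] or those of Veinott [17], the later demands are nonnegative and backlogged, and the later one period costs are nonincreasing on $(-\infty,-c]$. The later data need not be stationary and may depend on $K$. A future is bounded below, and we take $\inf F=0$. Then $F\le K$ on $(-\infty,-c]$.

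*The optimal policy* is the one that orders up to $S_n$ when the stock is below $s_n$. By the inductions in Lemmas 1 and 2 of [17], $J_n$ is strictly decreasing on $(-\infty,-c]$, and $J_n(y')-J_n(y)\ge G(y')-G(y)-K$ for $y\le y'$. Hence

$$s_n<c,\qquad S_n\ge-c,\qquad f_n\ge J_n(S_n),\qquad f_n\le K+J_n(S_n)\ \text{ on }(-\infty,-c].\tag{3}$$

We fix $G$, $c$ and the distribution of $D$, and let $K\to\infty$. Put $H=hp/(h+p)$, $\omega=p/(h+p)$, $\nu=H\sigma^2/\mu$, and

$$Q=\sqrt{2K\mu/H},\qquad T=\frac Q\mu,\qquad s=-\frac{HQ}p,\qquad S=\frac{HQ}h-\frac{ED^2}{2\mu}.\tag{4}$$

Thus $Q$ is the economic lot size and $T$ is the length of an order cycle. The numbers $s,S$ are renewal approximations to the optimal stationary parameters, of a kind going back to Roberts [13]. The limiting shape of the stationary value function is

$$\Pi(z)=\frac{(z-\omega)^2}{\omega}\quad(z\ge0),\qquad \Pi(z)=1-\frac{((z+1-\omega)^+)^2}{1-\omega}\quad(z\le0).\tag{5}$$

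Some of our results require the following condition on a sequence of futures.

(iv) $[F(Qz)-F(0)]/K$ converges locally uniformly to a function $\hat F(z)$, and all minimizers of $(\hat F-\Pi)(\omega-\theta)$ over $0\le\theta\le1$ are congruent modulo 1 to one number $\theta^*$.

This says that there is a single best fraction $\theta^*$ of a lot to have used up when the change arrives. We verify (iv) in §§3 and 4 for the end of the horizon and for changes in mean demand.

Throughout, $K$ is large, and $C$ denotes positive constants that do not depend on $K$, $F$ or the date. The distance from $\theta$ to the nearest integer is written $\|\theta\|$.

## 2. The variation of the optimal parameters

For $v>0$ let

$$\Theta(\theta,v)=\sum_{k\in\mathbb Z}\frac{e^{-(\theta-k)^2/2v}}{\sqrt{2\pi v}}=1+2\sum_{k\ge1}e^{-2\pi^2k^2v}\cos2\pi k\theta .\tag{6}$$

For a probability measure $\Lambda$ on the circle $\mathbb R/\mathbb Z$ let

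$$W_\Lambda(\theta,v)=-\nu\,\frac{\partial}{\partial\theta}\log\int\Theta(\theta-z,v)\,\Lambda(dz).\tag{7}$$

We write $W$ when $\Lambda$ is the unit mass at 0. Each of these functions solves Burgers' equation $W_v+\nu^{-1}WW_\theta=\frac12W_{\theta\theta}$. In this section we show that under (i)–(iii)

$$h(S_n-S)\approx p(s-s_n)\approx W_\Lambda(n/T,\;n\sigma^2/Q^2)\tag{8}$$

for some $\Lambda$ (Theorem 1), and that under (iv) $\Lambda$ is the unit mass at $\theta^*$ (Theorem 2). When $n$ is at least of order $K$, the error in (8) tends to zero, although $s$ and $S$ are of order $\sqrt K$.

For $K=0$ the dependence of the critical numbers on a changing demand distribution was studied by Karlin [9]. For $K>0$, bounds on $s_n$ and $S_n$ were given by Iglehart [8], Veinott and Wagner [18], and Veinott [17]. In our setting the bounds of [17] leave intervals of length of order $K$. Hordijk and Tijms [7] proved, for stationary data and a positive discrete demand distribution, that $(s_n,S_n)$ is average cost optimal for all large $n$. Schweitzer and Federgruen [16] proved that undiscounted value iteration in a finite model converges geometrically whenever it converges. These results concern a fixed model as $n\to\infty$, and do not describe the path of the parameters.

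For constant deterministic demand the finite horizon lot size is explicit [15], and horizons for deterministic lot sizing were examined in [12]. For nonstationary stochastic demand there are heuristic approximations to the parameters, for example [3] and [10]. We know of no earlier formula of the type (8).

Several of our devices are borrowed. The function $\varphi_\lambda$ below is a standard tool for the stationary problem (see [19]). Comparing two problems by letting one copy the decisions of the other is an idea used in [17]. The passage to a differential equation follows the pattern of Barles and Souganidis [2], and the equation is solved by the substitution of Hopf [6] and Cole [4]. The main work lies in Lemmas 3 and 4. The first shows that the timing of later orders can be steered cheaply. The second shows that successive order-up-to levels nearly form a martingale, which lets us pass from costs to decisions.

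Let $X_j$ be the sum of $j$ demands, and let $U$ be the sum over $j\ge0$ of the distributions of $X_j$. We use Stone's decomposition [1, Chap. VII, §2]: since $D$ is bounded and has a density,

$$U(du)=du/\mu+R(du)\quad\text{on }[0,\infty),\qquad |R|([x,\infty))\le Ce^{-x/C}.$$

The total mass of $R$ is $\kappa=ED^2/2\mu^2$. Define

$$\varphi_\lambda(x)=\int_{[0,\,x+\lambda/p]}[G(x-u)-\lambda]\,U(du).$$

For large $\lambda$ this vanishes on $(-\infty,-\lambda/p]$.

**LEMMA 1.** *There is a constant $c_1$ such that for large $\lambda$,*

$$G(x)-\lambda+E\varphi_\lambda(x-D)-\varphi_\lambda(x)=(-px-\lambda)^+\quad\text{for all }x,\tag{9}$$

$$\varphi_\lambda(x)=\frac1\mu\int_{-\lambda/p}^x[G(z)-\lambda]\,dz+O(\lambda+|x|),\qquad x\ge-\lambda/p,\tag{10}$$

$$\varphi_\lambda(x)=\frac h{2\mu}\Big(x-\frac\lambda h+\kappa\mu\Big)^2-\frac{\lambda^2}{2\mu H}+c_1+O(e^{-\lambda/C}),\qquad x\ge\frac{\lambda}{5h}.\tag{11}$$

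*Proof.* Formula (9) is the renewal equation. The Lebesgue part of $U$ gives the first term of (10), and $R$ gives the remainder. For $x\ge c$ the first term equals $h(x-\lambda/h)^2/2\mu-\lambda^2/2\mu H$ plus a constant.

Suppose $x\ge\lambda/5h$. In the integral against $R$, replace the integrand by $h(x-u)-\lambda$ and the range by $[0,\infty)$. This affects only $u>x-c$, so the error is $O(e^{-\lambda/C})$. The result is $\kappa(hx-\lambda)$ plus a constant. Completing the square gives (11). ∎

By (10), $\varphi_\lambda$ attains its minimum in the range of (11), and the minimum is continuous in $\lambda$. So there is a number $\rho$ with $K+\min\varphi_\rho=0$, and $\rho^2=2\mu HK+O(1)$. Put $\varphi=\varphi_\rho$.

In the proofs we redefine $Q=\rho/H$, $T=Q/\mu$ and $s=-\rho/p$, and we let $S$ be a minimizer of $\varphi$. This alters each number in (4) by $O(1/T)$, and it alters $n/T$ by $O(n/T^3)$. No theorem below is affected, because these changes vanish in the limit when $n=O(K)$, while $W_\Lambda\to0$ uniformly as $v\to\infty$.

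We call a quantity *negligible* if it is $O(e^{-T/C})$. Thus $S-s$ differs negligibly from $Q-\kappa\mu$. By (10) and (11), for $|r|\le\rho/2$ and $y\ge-c$,

$$(y-S-r/h)^2\le C[\varphi_{\rho+r}(y)-\min\varphi_{\rho+r}]+O(e^{-T/C}).\tag{12}$$

We have $-K\le\varphi\le0$ on $(-\infty,S]$. Since $\rho-G(z)$ is comparable to $z-s$ on $[s,c]$, and $u/b\le U([0,u])\le1+u/a$, we also have

$$((x-s)^+)^2\le-C\varphi(x)\quad(x\le c),\qquad-\varphi(x)\le C[1+(x-s)^2]\quad(\text{all }x).\tag{13}$$

A *cycle* begins with an order up to some level $y$ and runs without further orders for a bounded stopping time $\tau\ge1$. Put $y_j=y-X_j$ and $x=y_\tau$, and define the *penalty*

$$\gamma_r=\varphi_{\rho+r}(y)-\min\varphi_{\rho+r}+\sum_{j<\tau}(-py_j-\rho-r)^+-\varphi_{\rho+r}(x),\qquad\gamma=\gamma_0 .$$

By (9), optional stopping and (11), for $|r|\le\rho/2$,

$$E\Big[K+\sum_{j<\tau}(G(y_j)-\rho)\Big]=E[\gamma_r+r(\tau-T)]-\frac{r^2}{2\mu H}+O(e^{-T/C}),\tag{14}$$

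with no error term when $r=0$.

*From now on we subtract $n\rho$ from $f_n$ and $J_n$*, and we put $w_n=K+J_n(S_n)$. For a cycle begun at date $n$ with $\tau\le n$, (14) gives

$$w_n\le E[\gamma+f_{n-\tau}(x)],\tag{15}$$

with equality for the optimal cycle. By (3), $f_{n-\tau}(x)\le w_{n-\tau}$ if $\tau<n$ and $x\le-c$. Call a cycle *complete* if it is followed by an order at a date $\ge1$, and *final* if it runs until the change. At the end of a complete optimal cycle, $f_{n-\tau}(x)=w_{n-\tau}$.

Let $\psi(x)=\varphi(\min(x,S))$, and for a final cycle put $\gamma^\circ=\gamma+\psi(x)$. If $x_0$ is the stock at the change, then every policy that orders at date $n$ satisfies

$$w_n\le E\Big[\sum\gamma+\gamma^\circ+(F-\psi)(x_0)\Big].\tag{16}$$

The sum is over the complete cycles, and equality holds if all cycles are optimal. Finally, let $\vartheta(x)=(S-x')/Q$, where $x'$ is the point of $[s,S]$ nearest to $x$.

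**LEMMA 2.** (a) *A complete optimal cycle satisfies $\gamma_r\ge0$ for $|r|\le\rho/2$, and $|y-x-Q|\le C(1+\gamma)^{1/2}$. A final optimal cycle satisfies $\gamma^\circ\ge-1$ and $|y-x-Q\vartheta(x)|\le C(2+\gamma^\circ)^{1/2}$.*

(b) *$-1\le w_n\le CK$ for all $n\ge1$.*

(c) *There are a number $\bar y$ and an integer $L$, both of order $T$, such that $S_n+1\le\bar y$ for $n\ge T$. Moreover, if $n>L$ and $x\le\bar y$, then $|f_n(x)|\le CK$, and the optimal policy started from $x$ at date $n$ orders at some date $\ge n-L$.*

*Proof.* Since $x+ia\le y_{\tau-i}\le x+ib$, every cycle with $y\ge s$ satisfies

$$((s-x)^+)^2/C-C\le\sum_{j<\tau}(s-y_j)^+\le C((s-x)^+)^2 .\tag{17}$$

An optimal cycle has $y\ge-c$. If it is complete, then $x<c$, so $\varphi_{\rho+r}(x)\le0$. Thus (a) follows from (12), (13) and (17), except for a final cycle with $x>S$. In that case $\vartheta(x)=0$, and (11) gives

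$$\gamma^\circ=\varphi(y)-\varphi(x)\ge(y-x)(y-S)/C-1\ge(y-x)^2/C-1.\tag{18}$$

This proves (a).

The lower bound in (b) follows from (a) and (16), since $F-\psi\ge0$. The cycle that starts at $S$ and ends as soon as the stock is below $s$ has $\gamma=0$, and it lasts at most $L_0=1+(S-s)/a$ periods. So $w_n\le\max_{m\le L_0}w_m$ for all $n$. For $m\le L_0$, ordering up to $-c$ and never ordering again shows that $w_m\le CK$.

If $n\ge T$ and $S_n\ge S+T$, then (12), (16) and (18) give $w_n\ge T(S_n-S)/C-2$. Hence $S_n\le CT$.

Next let $k=\lceil T\rceil$, and suppose that $s_j\le-BT-bk$ at the $k$ dates $j=m,\dots,m-k+1\ge2$. Starting from the stock $-BT$ at date $m$, no order is placed at these dates. Therefore

$$w_m\ge f_m(-BT)\ge k(pBT-\rho)+w_{m-k}-K.$$

By (b) this is impossible if $B$ is a large constant. Since the stock falls by at least $a$ per period, an order must therefore occur within $O(T)$ periods from any $x\le\bar y$.

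The lower bound on $f_n(x)$ comes from (3). For the upper bound, wait until the stock is below $-c$, which costs at most $CK$, and use (3) and (b). ∎

We may enlarge $\bar y$ to any fixed multiple of $T$, and we take $\bar y\ge2S$. We also take $L\ge T$ so large that the stock surely falls from $\bar y$ to below $2s$ in $L$ periods. Define

$$d_n=f_n-f_{n-1},\qquad\bar d_n(y)=Ed_n(y-D)=J_{n+1}(y)-J_n(y).$$

For real $n\ge1$ define

$$\underline w_n=\inf_{k\ge n}w_k,\qquad\Omega_n=\sup_{k\ge n}w_k-\underline w_n,\qquad g_n=\sup\{|d_k(x)|:k\ge n,\ x\le\bar y\}.$$

Then $g_n\le CK$ for $n\ge2L$. Taking $x$ very negative shows that $|w_k-w_{k-1}|\le g_n$ for $k\ge n\ge2$. For $k>L$, (15) shows that $w_k$ lies between the least and the greatest of $w_{k-L},\dots,w_{k-1}$. Thus the infimum and the supremum of $w_k$ over $k\ge n$ are attained in $[n,n+L]$.

**LEMMA 3.** *If $4L\le n\le T^2$ and $2n\le k\le4T^2$, then*

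$$w_k-\underline w_n\le CT^3/k+CT\log\big(2+T^2/n+\min(T,g_{n/2})\big).$$

*Proof.* Let $C_0K\ge1+\sup_k w_k$. Choose a constant $A\ge\mu h/2$ so large that $(C_0K/A)^{1/2}\le S/2\mu$, and note that $S/2\mu\le T/2$. For $B\ge-1$, $1\le M\le T^2$ and $z\ge L+MT$, consider the bound

$$w_k\le B+A(k-z)^2/M\qquad\text{for all }k\ge1.\tag{19}$$

We first show that (19) implies the same bound with $(B+CT/M,\ z+T,\ M+1)$ in place of $(B,z,M)$.

Put $\Delta=k-z-T$. The new bound is trivial if $A\Delta^2/(M+1)\ge C_0K$. Otherwise $k>L$, and $y=S+\mu\Delta/(M+1)$ lies in $[S/2,3S/2]$. Order up to $y$ at date $k$, and end the cycle as soon as the stock is below $s$. Up to negligible errors,

$$\gamma=\frac{\mu h\Delta^2}{2(M+1)^2},\qquad E\tau=U([0,y-s])=T+\frac{\Delta}{M+1}.$$

Also $\operatorname{Var}\tau\le CT$, by Wald's second identity and $X_\tau=y-s+O(1)$. Hence $E(k-\tau-z)^2\le\Delta^2M^2/(M+1)^2+CT$. By (15) and (19),

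$$w_k\le B+\frac{CT}M+\frac{(\mu h/2+AM)\Delta^2}{(M+1)^2}\le B+\frac{CT}M+\frac{A\Delta^2}{M+1},$$

as claimed.

Now let $m\in[n,n+L]$ satisfy $w_m=\underline w_n$, and write $g=g_{n/2}$. We establish (19) with $B=w_m+CT$ in one of two ways.

If $g^2\le T$, take $z=m$ and $M=\min(n/2T,\,T/g^2)$. For $k\ge n/2$,

$$w_k-w_m\le g|k-m|\le g^2M/4A+A(k-m)^2/M.$$

For $k<n/2$ we have $A(k-m)^2/M\ge AT^2\ge C_0K$.

If $g^2>T$, take $z=m+T$ and $M=1$. Only $|k-z|\le S/2\mu$ needs attention. Order up to $S+\mu(k-z)$ at date $k$ and wait exactly until date $m$. The stock $x$ at that date satisfies $E(x-s)^2\le CT$. So (11), (13) and (17) give $E\gamma\le A(k-z)^2+CT$. Moreover $P(x>-c)\le C/T$, and therefore $Ef_m(x)\le w_m+CT$ by Lemma 2. Now apply (15).

In either case, for $k$ as in the lemma, apply the first step $j=\lfloor(k-z)/T\rfloor$ times. Here $k/8T\le j\le4T$, and we obtain

$$w_k\le w_m+CT[1+\log(1+4T/M)]+AT^2/j.$$

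The lemma follows on inserting the value of $M$. ∎

In particular,

$$\Omega_{2n}\le CT^3/n+CT\log(2+\min(T,g_{n/2})),\qquad4L\le n\le T^2.\tag{20}$$

For $m>L$, equality in (15) gives $K+\varphi(S_m)\le\Omega_{m-L}$. By (12) and (20) there is therefore a number $n_1\ge4L$ of order $T$ such that $S_m\ge S/2$ for all $m\ge n_1$.

**LEMMA 4.** *Let $n\ge n_1$ and $\delta=T^{-1/4}(1+g_n)$.*

(a) *For $m\ge n+L$,*

$$G(s_m)=\rho+\bar d_m(s_m),\qquad h(S_m-S)=\bar d_m(S_m)+O(\delta)=\bar d_{m-1}(S_m)+O(\delta).$$

(b) *Let $m_1>m_2>\cdots$ be the dates at which the optimal policy orders when started from $x\le\bar y$ at date $k$. If $k\ge n+(j+1)L$, then*

$$d_{k+1}(x)-C\delta\le hE(S_{m_j}-S)\le d_k(x)+C\delta .$$

(c) $g_{2n}\le C(T\Omega_n/n)^{1/2}+C\delta$.

*Proof.* We begin with a smoothing estimate. For $|z|\le b+1$, the total variation distance between $X_i$ and $X_i+z$ is at most $C/\sqrt i$. Indeed, for small $z$ the densities of $D$ and $D+z$ overlap in mass at least $1/2$. Mineka's coupling [11] then makes the difference of two copies of the walk a lazy symmetric walk with steps $\pm z$. This walk fails to hit $z$ in $i$ steps with probability $O(i^{-1/2})$. Larger $z$ follow by the triangle inequality.

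No order is placed from a stock $x\ge c$, so $d_j(x)=\bar d_{j-1}(x)$ there. With $i=\lfloor S/10b\rfloor$ it follows that $d_m(y)=Ed_{m-i}(y-X_i)$ for $y\ge S/4$. Hence

$$|d_m(y)-d_m(y')|\le CT^{-1/2}g_n,\qquad y,y'\in[S/4,\bar y],\quad|y-y'|\le b+1.\tag{21}$$

In particular $\bar d_m(S_m)$ and $\bar d_{m-1}(S_m)=d_m(S_m)$ differ by $O(\delta)$.

For $x\ge s_m$, (1) and (2) give

$$f_m(x)=G(x)-\rho-\bar d_m(x)+Ef_m(x-D),$$

while $f_m=w_m$ on $(-\infty,s_m]$. Putting $x=s_m$ proves the first formula of (a). Solving the renewal equation gives

$$J_m(x)-w_m=\int_{[0,\,x-s_m]}(G-\rho-\bar d_m)(x-u)\,U(du),\qquad s_m\le x\le\bar y.$$

The integrand is $O(K)$, by the formula for $G(s_m)$. Insert Stone's decomposition. The contribution of $R$ from $u>S/10$ is negligible. Using (21) for the rest of $R$ and for the Lebesgue part, we get for $|z|\le1$

$$0\le J_m(S_m+z)-J_m(S_m)=\frac z\mu\big[h(S_m-S)-\bar d_m(S_m)\big]+\frac{hz^2}{2\mu}+O\big(T^{-1/2}(1+g_n)\big).$$

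The choices $z=\pm T^{-1/4}$ complete the proof of (a).

For (b), let $x_i$ and $y_i$ be the stocks before and after ordering at date $i$. The decision $y_i$ is optimal at date $i$, and it is feasible from $x_i$ at dates $i-1$ and $i+1$. Hence

$$d_i(x_i)\ge\bar d_{i-1}(y_i)=E[d_{i-1}(x_{i-1})\mid\text{past}],$$

$$d_{i+1}(x_i)\le\bar d_i(y_i)=E[d_i(x_{i-1})\mid\text{past}].$$

Stop at the date $m_j$, which is at least $k-jL$. This gives $d_k(x)\ge E\bar d_{m_j-1}(S_{m_j})$ and $d_{k+1}(x)\le E\bar d_{m_j}(S_{m_j})$. Now use (a).

For (c), let $k\ge2n-1$ and $J=\lfloor n/2L\rfloor$. The expected sum of the penalties $\gamma$ of the first $J$ cycles is $E[w_{m_1}-w_{m_{J+1}}]\le\Omega_n$. By (12), the average of $E(S_{m_j}-S)^2$ over $j\le J$ is at most $C\Omega_n/J$ plus a negligible term. Average (b) over $j\le J$ and apply the Cauchy–Schwarz inequality. ∎

**LEMMA 5.** *There is a number $n_2\ge n_1$ of order $T$ such that for $n\ge n_2$ we have $p(s-s_n)=\bar d_n(s_n)$ and*

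$$g_n+|s_n-s|+|S_n-S|+\Omega_n/T\le C(1+T^2/n).\tag{22}$$

*If $n_2\le n\le T^2$, then*

$$\underline w_{T^2}-\underline w_n\le CT\log(2T^2/n).\tag{23}$$

*If $K\to\infty$ and $n/K\to\infty$, then $s_n-s\to0$ and $S_n-S\to0$.*

*Proof.* Since $\Omega_n\le CK$, Lemma 4(c) gives $g_{2n}\le CT+CT^{-1/4}g_n$ for $n\ge n_1$. Four applications, starting from $g_{n_1}\le CK$, give $g_{16n_1}\le CT$.

Let $g^*$ be the supremum of $ng_n/T^2$ over $16n_1\le n\le T^2$. The values $n\le128n_1$ contribute at most $C$. For $32n_1\le n\le T^2/4$, Lemma 4(c) and (20) give

$$g_{4n}\le CT^2/n+C\log(2+g_{n/2})+CT^{-1/4}g_{2n}.$$

Hence $g^*\le C+C\log(2+g^*)+CT^{-1/4}g^*$, and so $g^*\le C$. As $g_n$ and $\Omega_n$ are nonincreasing, this and (20) give their bounds in (22). Lemma 3 with $k=\lceil2T^2\rceil$ gives (23).

The bound on $S_n$ follows from Lemma 4(a). Choose $n_2$ so large that $g_{n_2}\le\rho/2$. Then $G(s_n)\ge\rho/2$ and $s_n<c$, which force $s_n\le-c$. Thus Lemma 4(a) reads $p(s-s_n)=\bar d_n(s_n)$.

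Finally, for $n\ge T^2$, Lemma 4(c) and (22) give $g_{2n}\le CT/\sqrt n+CT^{-1/4}$. Together with Lemma 4(a), this proves the last assertion. ∎

Now take a sequence of models with $K\to\infty$, and real numbers $N\le T$ with $N\to\infty$ and $N/T\to\varepsilon$. Put $\ell=T/N$. We say that a sequence of dates $n$ *converges to* $(\theta,t)$ if $n/T\to\theta$ modulo 1 and $n/NT\to t\in(0,\infty)$. We shall obtain the equation

$$u_t=\frac{\varepsilon\sigma^2}{2\mu^2}\,u_{\theta\theta}-\frac{u_\theta^2}{2\mu H}.\tag{24}$$

Recall that a continuous $u$ is a *viscosity solution* of (24) if every smooth function touching $u$ locally from above satisfies (24) with $\le$ at the point of contact, and every one touching from below satisfies it with $\ge$.

**LEMMA 6.** *There are a subsequence and a continuous function $u$ on $\mathbb R\times(0,\infty)$, of period 1 and Lipschitz in $\theta$, with the following properties.*

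(a) *If $n$ converges to $(\theta,t)$, then $(w_n-\underline w_{NT})/\ell T\to u(\theta,t)$.*

(b) *$u$ is a viscosity solution of (24).*

(c) *If $n$ converges to $(\theta,t)$ and $u$ is smooth near $(\theta,t)$, then $h(S_n-S)/\ell$ and $p(s-s_n)/\ell$ both tend to $u_\theta(\theta,t)$.*

*Proof.* Constants in this proof may depend on a compact range of $t$ and on the test function. For the corresponding dates, (22) shows that $g_n$, $s_n-s$ and $S_n-S$ are $O(\ell)$, and that $\Omega_n=O(\ell T)$.

For $r=O(\ell)$, the *$r$-policy* orders up to a minimizer of $\varphi_{\rho+r}$ whenever the stock is below $-(\rho+r)/p$. Its cycles have $\gamma_r=0$.

Begin with an order at date $n$ and follow $J\le CN$ cycles of the optimal policy or of an $r$-policy, where $JL\le n/4$. Each cycle has total demand $Q+O(\ell)$. By (11), (13) and (17) it also has $\gamma=O(\ell^2)$. Let $JT+\Delta$ be the total duration. Then

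$$\Delta=Y+O(J\ell),\qquad Y=\sum(1-D/\mu),$$

the sum being over the periods that elapse. This $Y$ is a martingale with bounded increments, stopped within $JL$ steps. By Wald's identities and Burkholder's inequality,

$$EY=0,\qquad EY^2=\frac{\sigma^2}{\mu^2}(JT+E\Delta),\qquad E|Y|^3\le C(JT)^{3/2}.\tag{25}$$

By (14),

$$w_n\le E\Big[\sum\gamma_r+r\Delta+w_{n-JT-\Delta}\Big]-\frac{Jr^2}{2\mu H}+o(1),\tag{26}$$

with equality for the optimal policy.

Extend $w$ to real arguments by linear interpolation. From (26) with $r=0$,

$$|w_n-w_{n-JT}|\le CJ\ell^2+C\ell\,E|\Delta|\le C\ell T(J/N)^{1/2}.$$

Consider the functions $(w_{T(\lfloor tN\rfloor+\theta)}-\underline w_{NT})/\ell T$ of $(\theta,t)$. On compact sets they are bounded, uniformly Lipschitz in $\theta$, and asymptotically equicontinuous in $t$. The case $J=1$ shows that they are asymptotically periodic in $\theta$. The Arzelà–Ascoli theorem gives (a), with uniform convergence for $t$ in compact sets.

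Now let $n$ converge to $(\theta,t)$. Fix a small $\zeta>0$ and a real number $q$, and put

$$J=\lfloor\zeta N\rfloor,\qquad r=q\ell,\qquad\xi=\Delta/T,\qquad\Gamma=\sum\gamma_r/\ell T.$$

By (25),

$$E\xi^2=\zeta\varepsilon\sigma^2/\mu^2+O(\zeta^{3/2})+o(1),\qquad E|\xi|^3\le C\zeta^{3/2}.$$

Dividing (26) by $\ell T$ and using (a), we obtain

$$u(\theta,t)\le E[\Gamma+q\xi+u(\theta-\xi,t-\zeta)]-\frac{\zeta q^2}{2\mu H}+o(1),\tag{27}$$

again with equality for the optimal policy.

Let a smooth function $\chi$ touch $u$ at $(\theta,t)$. Take $q=\chi_\theta$, and let $B$ be the left side of (24) minus the right side, evaluated for $\chi$ at this point. If $\chi$ touches from above, then

$$u(\theta-\xi,t-\zeta)\le u(\theta,t)-q\xi+\tfrac12\chi_{\theta\theta}\xi^2-\chi_t\zeta+C(|\xi|^3+\zeta|\xi|+\zeta^2).$$

This holds for all real $\xi$, because $u$ is bounded in $\theta$. Using the $r$-policy in (27), we get $\zeta B\le C\zeta^{3/2}$. Thus $B\le0$.

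If $\chi$ touches from below, the reverse expansion and the optimal policy give

$$0\le\limsup E\Gamma\le\zeta B+C\zeta^{3/2}.\tag{28}$$

Thus $B\ge0$, and (b) is proved.

For (c) take $\chi=u$, so that $q=u_\theta$ and $B=0$. By (12) and (28), the order-up-to levels of the $J$ optimal cycles satisfy

$$\limsup\Big|\frac1J\sum_{j\le J}\frac{hE(S_{m_j}-S)}\ell-q\Big|\le C\zeta^{1/4}.\tag{29}$$

This holds for every sequence of first order dates $m_1$ that converges to $(\theta,t)$.

Now start the optimal policy at date $n$ or $n-1$ from a stock $x$ with $x-s=o(T)$ or $x-S=o(T)$. All relevant reorder points are $s+o(T)$. By the law of large numbers, the random date $m_1$ therefore converges to $(\theta,t)$ in probability. The quantities $(S_{m_j}-S)/\ell$ are bounded, so (29) remains valid.

Average Lemma 4(b) over $j\le J$, once with $k=n$ and once with $k=n-1$. The error terms are $o(\ell)$. Letting $\zeta\to0$, we find that $d_n(x)/\ell\to q$ for every such sequence $x$. Hence $\bar d_n(s_n)/\ell$ and $\bar d_n(S_n)/\ell$ tend to $q$. Lemmas 4(a) and 5 complete the proof. ∎

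**THEOREM 1.** *Suppose* (i)–(iii) *hold.*

(a) *For large $K$ and all $n\ge C\sqrt K$, $\;|s_n-s|+|S_n-S|\le C(1+K/n)$.*

(b) *To each model one can assign a probability measure $\Lambda$ on the circle so that, for every $\eta>0$,*

$$h(S_n-S)=W_\Lambda\Big(\frac nT,\frac{n\sigma^2}{Q^2}\Big)+o(1),\qquad p(s-s_n)=W_\Lambda\Big(\frac nT,\frac{n\sigma^2}{Q^2}\Big)+o(1)\tag{30}$$

*as $K\to\infty$, uniformly over all futures and all $n\ge\eta K$.*

*Proof.* Part (a) is contained in (22).

Given any sequence of models with $K\to\infty$, apply Lemma 6 with $N=T$, so that $\ell=\varepsilon=1$. Since $\sigma^2/2\mu^2\nu=1/2\mu H$, the function $Z=e^{-u/\nu}$ is a viscosity solution of the heat equation

$$Z_t=\frac{\sigma^2}{2\mu^2}Z_{\theta\theta}$$

on the circle. Comparison with the classical solution having the same values at a time $t_0>0$ shows that $Z$ is that solution for $t>t_0$. So $Z$ is smooth and has constant mass, which we normalize to be 1.

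Let $\Lambda$ be a weak limit point of $Z(\theta,t_0)\,d\theta$ as $t_0\to0$. Then

$$Z(\theta,t)=\int\Theta(\theta-z,\sigma^2t/\mu^2)\,\Lambda(dz),\qquad u_\theta=W_\Lambda(\theta,\sigma^2t/\mu^2).\tag{31}$$

Along the subsequence, Lemma 6(c) gives (30) for all dates with $n/K$ in a compact subset of $(0,\infty)$. If $n/K\to\infty$, both sides tend to zero, by Lemma 5 and (6).

It remains to pass from subsequences to the stated uniformity. Let $e_j(\Lambda)$ be the supremum of the errors in (30) over $n\ge K/j$, and put $e(\Lambda)=\sum_j2^{-j}\min(1,e_j(\Lambda))$. We have shown that every sequence of models has a subsequence along which $\inf_\Lambda e(\Lambda)\to0$. Hence this infimum tends to zero uniformly over futures. Choose for each model a measure $\Lambda$ that comes within $1/K$ of it. ∎

**LEMMA 7.** *If* (iv) *also holds, then the function $u$ of Lemma 6 satisfies*

$$\|\theta-\theta^*\|\le C\big\{t\,[u(\theta,t)-\min u(\cdot,t)]\big\}^{1/2}+C(\varepsilon t)^{1/4},\qquad0<t<1,$$

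*where $C$ does not depend on $t$.*

*Proof.* By (10), $\varphi(Qz)/K\to\Pi(z)-1$ locally uniformly. By (iii), $(F-\psi)(x)\ge(F-\psi)(s)$ both for $x<s$ and for $x>S$. For such $x$ we also have $\|\vartheta(x)-\vartheta(s)\|=o(1)$. So $\beta=\min(F-\psi)$ is attained at a point $x^*\in[s,S]$. By (iv), for each $\eta>0$ there is a constant $C_\eta$ such that for large $K$

$$(F-\psi)(x)\ge\beta+K/C_\eta\qquad\text{whenever }\|\vartheta(x)-\theta^*\|\ge\eta.\tag{32}$$

Fix an integer $j$ with $jT\ge n_2$. Consider the policy that orders up to $S$ exactly at the dates $1+\lfloor iT+(S-x^*)/\mu\rfloor$, $i=j,\dots,0$. By (13) and (17) its expected penalties are $O(T)$. Its final stock satisfies $|x_0|\le CT$ and $E(x_0-x^*)^2\le CT$. Thus (16) and (iv) give $\underline w_{n_2}\le\beta+o(K)$.

Let $n$ converge to $(\theta,t)$. By (22) and (23), $w_n\le\beta+o(K)$. Order at date $n$ and proceed optimally. Equality in (16), together with (32), gives

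$$E\Big[\sum\gamma+\gamma^\circ\Big]=o(K),\qquad E\|\vartheta(x_0)-\theta^*\|\to0.\tag{33}$$

The total demand up to the change differs from $\mu n$ by $O(\sqrt n)$ in mean absolute value. Splitting it among the cycles and using Lemma 2(a), we get

$$\|n/T-\theta^*\|\le\frac CT\,E\Big[\sum(1+\gamma)^{1/2}+(2+\gamma^\circ)^{1/2}\Big]+\frac{C\sqrt n}T+o(1).\tag{34}$$

Put $V=w_n-\underline w_n$. For each number $m=2^{-i}n\ge4n_2$, $i\ge0$, consider the cycles begun at dates in $(m/2,m]$. Each starts from a level of at least $S/2$, so there are at most $Cm/T$ of them. By (23), their expected total penalty is at most

$$w_n-\underline w_{m/4}\le V+CT\log(8T^2/m).$$

By the Cauchy–Schwarz inequality they contribute at most $C(mV/T^3)^{1/2}+C(m/T^2)^{1/4}$ to (34). The sum over $i$ is bounded by a constant multiple of the term with $m=n$.

The remaining cycles begin at dates below $4n_2$. Only boundedly many of them have total demand at least $Q/2$. Any other complete cycle has $\gamma\ge K/C$ by Lemma 2(a), so that $(1+\gamma)^{1/2}\le C\gamma/T$. By (33), the remaining cycles, including the final one, therefore contribute $o(1)$. Hence

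$$\|n/T-\theta^*\|\le C(nV/T^3)^{1/2}+C(n/T^2)^{1/4}+o(1).$$

Now $\underline w_n$ is the minimum of $w$ over $[n,n+L]$, an interval of at least one full cycle. So $V/\ell T\to u(\theta,t)-\min u(\cdot,t)$. Since $n\ell/T^2\to t$ and $n/T^2\to\varepsilon t$, the lemma follows. ∎

**THEOREM 2.** *Suppose* (i)–(iv) *hold. Let $K\to\infty$ and $n/\sqrt K\to\infty$ in such a way that $n/K+\|n/T-\theta^*-\frac12\|$ stays bounded away from zero. Then both $h(S_n-S)$ and $p(s-s_n)$ equal*

$$W\Big(\frac nT-\theta^*,\ \frac{n\sigma^2}{Q^2}\Big)+o\Big(1+\frac Kn\Big).\tag{35}$$

*Proof.* Passing to subsequences, we may assume that $n/K$ converges in $[0,\infty]$ and that $n/T$ converges modulo 1.

Suppose first that $\lim n/K>0$. By the proof of Theorem 1, it suffices to identify the measure $\Lambda$ in (31). By Lemma 7, $u(\cdot,t)$ exceeds its minimum by at least $t^{-1/2}$ outside a neighborhood of $\theta^*$ of radius $Ct^{1/4}$. Since $\max Z(\cdot,t)\le Ct^{-1/2}$ for $t<1$, we have there

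$$Z\le Ct^{-1/2}\exp(-t^{-1/2}/\nu).$$

Letting $t\to0$ shows that $\Lambda$ is the unit mass at $\theta^*$.

Suppose next that $n/K\to0$. Apply Lemma 6 with $N=n/T$, so that $\varepsilon=0$ and $\ell=T^2/n$. A bounded, uniformly continuous viscosity solution of (24) with $\varepsilon=0$ and Lipschitz initial values is given by the Hopf–Lax formula [5, Chap. 10]:

$$u(\theta,t)=\min_z\Big\{u(z,t_0)+\frac{\mu H(\theta-z)^2}{2(t-t_0)}\Big\},\qquad t>t_0>0.$$

In particular $\min u(\cdot,t)$ is a constant $u_0$. By Lemma 7, $u(\theta^*,t_0)=u_0$ and $u(z,t_0)\ge u_0+\|z-\theta^*\|^2/Ct_0$. Letting $t_0\to0$ gives

$$u(\theta,t)=u_0+\mu H\|\theta-\theta^*\|^2/2t.$$

This function is smooth away from $\theta\equiv\theta^*+\frac12$.

Let $\langle\theta\rangle$ denote $\theta$ minus the nearest integer. Lemma 6(c) at $t=1$ shows that both quantities in the theorem equal

$$\mu HT^2\langle n/T-\theta^*\rangle/n+o(K/n).\tag{36}$$

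By (6), $W(\theta,v)=\nu\langle\theta\rangle/v+o(1)$ as $v\to0$, uniformly away from $\theta\equiv\frac12$. At $v=n\sigma^2/Q^2$ we have $\nu/v=\mu HT^2/n$. So (36) agrees with (35). ∎

## 3. Planning horizons and a special case

Theorem 3 of [17] shields the present decision from the future when a later reorder point is high enough to force an order. No such condition is imposed here. We ask how long the present data must persist before no future can move the present parameters by more than a given tolerance.

For $\delta>0$ let $n(\delta,K)$ be the least $n$ such that

$$\max\{h|S_k-S|,\ p|s_k-s|\}\le\delta$$

for all $k\ge n$ and for every future.

**THEOREM 3.** *Suppose* (i) *and* (ii) *hold and $-G$ is unimodal. Then, for fixed $\delta>0$ and $K\to\infty$,*

$$n(\delta,K)=(v_\delta+o(1))\,\frac{2\mu K}{H\sigma^2},$$

*where $v_\delta$ is the unique root of $\max_\theta|W(\theta,v)|=\delta$. As $\delta\to0$,*

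$$v_\delta=\frac1{2\pi^2}\log\frac{4\pi\nu}\delta+o(1).$$

*Proof.* Put $M(v)=\max_\theta|W(\theta,v)|$. By (7), $W_\Lambda(\theta,v)$ is a weighted average of values of $W(\cdot,v)$, so $|W_\Lambda|\le M(v)$.

The function $\Theta(\cdot,v+v')$ is the convolution of $\Theta(\cdot,v)$ with the positive function $\Theta(\cdot,v')$. So each value of $W(\cdot,v+v')$ is an average, with positive weights, of the nonconstant function $W(\cdot,v)$. Hence $M$ is strictly decreasing. It is continuous, and it tends to infinity as $v\to0$. By (6),

$$W(\theta,v)=4\pi\nu e^{-2\pi^2v}\sin2\pi\theta+O(e^{-4\pi^2v}),\qquad v\to\infty .$$

This proves the assertions about $v_\delta$.

If $v>v_\delta$, Theorem 1(b) shows that $n(\delta,K)\le\lceil vQ^2/\sigma^2\rceil$ for large $K$.

For the converse, $F\equiv0$ is a future by Theorem 1 of [17]. It satisfies (iv) with $\theta^*=0$, since $\Pi(\omega-\theta)$ is strictly increasing on $[0,1]$. Let $0<v<v_\delta$. Among the first $\lceil T\rceil$ dates $k\ge vQ^2/\sigma^2$ there is one for which $k/T$ is within $1/T$, modulo 1, of a maximizer of $|W(\cdot,v)|$. By Theorem 2 the tolerance is exceeded at this date for large $K$. Finally, $Q^2/\sigma^2\sim2\mu K/H\sigma^2$. ∎

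Thus the future is forgotten when the standard deviation $\sigma\sqrt n$ of cumulative demand becomes comparable with the lot size. No fixed number of order cycles suffices for a fixed tolerance.

*Example.* Take $F\equiv0$, the ordinary finite horizon model. Suppose that $\sqrt K\ll n\ll K$ and that $n/T$ stays away from the half integers. Then (36) gives

$$S_n-s_n=\mu n/k+o(K/n),$$

where $k$ is the integer nearest to $n/T$. This is the deterministic rule of dividing the remaining demand into $k$ equal lots [15]. When $n$ is of order $K$, (35) says that the corrections belonging to the various integers $k$ are averaged. The weights are proportional to $\exp\{-(\mu n-kQ)^2/2n\sigma^2\}$, the normal likelihood that the remaining demand amounts to exactly $k$ lots.

## 4. Applications and limitations

*Successive regimes of demand.* Consider a finite horizon model made up of finitely many consecutive regimes. Within each regime the demands have a fixed distribution satisfying (i), and

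$$G(y)=E[h(y-D)^++p(D-y)^+].$$

The numbers $h$, $p$ and $K$ are common to all regimes, and there is no terminal cost. When discussing one regime, we count dates back from its end and measure stock from its mean demand $\mu$, so that (ii) holds.

**THEOREM 4.** *Suppose that consecutive regimes have different mean demands, and that the length of each regime divided by $\sqrt K$ tends to infinity. Then Theorem 2 applies in every regime. In the last regime $\theta^*=0$. In any other, let $\mu'$ be the mean demand of the next regime and put $\alpha=(\mu'/\mu)^{1/2}$. Then*

$$\theta^*=1-\frac{1-\omega}{1+\alpha}\quad\text{if }\alpha>1,\qquad\theta^*=\frac\omega{1+\alpha}\quad\text{if }\alpha<1.$$

*Proof.* Scarf's hypotheses hold, so (iii) holds in each regime if $c$ is large enough. The last regime was treated in §3.

For any other regime, use primes for the next one, and let $n'$ be its length. Let $x\le\bar y'$. By (9) and optional stopping, $f'_{n'}(x)-\varphi'(x)$ is at most the expected value of $w'$ at the first date when the stock is below $s'$. It is at least the expected value of $w'$ at the date of the first optimal order. Both dates are at least $n'-L'$, and $\Omega'_{n'-L'}=o(K)$ by (22).

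Hence $F$ equals $\varphi'$ up to a constant, a bounded shift of origin, and an error $o(K)$. This holds uniformly for $|x|$ at most any fixed multiple of $T$. By (10),

$$\hat F(z)=\Pi(z/\alpha)-\Pi(0).$$

It remains to minimize $\Pi(z/\alpha)-\Pi(z)$ over $\omega-1\le z\le\omega$. The function vanishes at 0.

If $\alpha>1$, it is nonnegative for $z\ge0$. For $z\le0$ it is a strictly convex quadratic, with minimum at $z=-(1-\omega)\alpha/(1+\alpha)$.

If $\alpha<1$, it is nonnegative for $z\le0$. For $z\ge0$ it is a strictly convex quadratic, with minimum at $z=\omega\alpha/(1+\alpha)$.

In both cases $\theta^*=\omega-z$. ∎

To the accuracy of (35), each change of mean is therefore a planning horizon: the parameters before it depend on later data only through $\mu'$. Moreover $\mu'$ affects only the phase. In the limit $K\to\infty$, a fixed rise of one percent in mean demand and the closing of the business produce oscillations of the same shape and amplitude.

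*Rising demand.* When demand increases stochastically, the bounds of [17] do not fall at the change, by Lemma 3 and Theorem 4 of that paper. The parameters themselves behave differently.

**COROLLARY.** *In Theorem 4, let there be two regimes, the second with stochastically larger demand, and let the first last at least $K$ periods. Then for large $K$ each of the sequences $s_n$ and $S_n$ changes direction at least $\sqrt K/C$ times during the first regime.*

*Proof.* For $K/2\le n\le K$, the number $v=n\sigma^2/Q^2$ stays in a compact subset of $(0,\infty)$. The function $W(\cdot,v)$ has mean zero and is not identically zero. So its positive maximum and negative minimum are bounded away from zero. By (35), both $S_n-S$ and $s_n-s$ take both signs in each block of $\lceil T\rceil$ consecutive dates of this range. There are at least $\sqrt K/C$ disjoint blocks. ∎

*Limitations.* These results answer the question of [17] only asymptotically, and only for stretches of stationary data lasting many order cycles. They do not cover discounting, or data that drift in every period, for which the comparison of adjacent dates in Lemma 4 acquires further terms. The density in (i) is used in (11) and (21), so integer demands are not covered. For $n\ll K$ we have not determined the parameters at dates with $n/T$ close to $\theta^*+\frac12$ modulo 1, where the preferred number of remaining orders changes. At those dates we have only the bound of Theorem 1(a).

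## References

[1] S. Asmussen, *Applied Probability and Queues*, 2nd ed., Springer, New York, 2003.

[2] G. Barles and P. E. Souganidis, *Convergence of approximation schemes for fully nonlinear second order equations*, Asymptotic Anal., 4 (1991), pp. 271–283.

[3] S. Bollapragada and T. E. Morton, *A simple heuristic for computing nonstationary (s, S) policies*, Operations Res., 47 (1999), pp. 576–584.

[4] J. D. Cole, *On a quasi-linear parabolic equation occurring in aerodynamics*, Quart. Appl. Math., 9 (1951), pp. 225–236.

[5] L. C. Evans, *Partial Differential Equations*, 2nd ed., American Mathematical Society, Providence, 2010.

[6] E. Hopf, *The partial differential equation $u_t+uu_x=\mu u_{xx}$*, Comm. Pure Appl. Math., 3 (1950), pp. 201–230.

[7] A. Hordijk and H. C. Tijms, *Convergence results and approximations for optimal (s, S) policies*, Management Sci., 20 (1974), pp. 1432–1438.

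[8] D. Iglehart, *Optimality of (s, S) policies in the infinite horizon dynamic inventory problem*, Management Sci., 9 (1963), pp. 259–267.

[9] S. Karlin, *Dynamic inventory policy with varying stochastic demands*, Management Sci., 6 (1960), pp. 231–258.

[10] O. A. Kilic and S. A. Tarim, *A recursion-free functional approximation for the dynamic inventory problem*, arXiv:2007.08608, 2020.

[11] T. Lindvall, *Lectures on the Coupling Method*, Wiley, New York, 1992.

[12] R. A. Lundin and T. E. Morton, *Planning horizons for the dynamic lot size model: Zabel vs. protective procedures and computational results*, Operations Res., 23 (1975), pp. 711–734.

[13] D. M. Roberts, *Approximations to optimal policies in a dynamic inventory model*, Studies in Applied Probability and Management Science, K. Arrow, S. Karlin, and H. Scarf, eds., Stanford University Press, Stanford, 1962.

[14] H. Scarf, *The optimality of (S, s) policies in the dynamic inventory problem*, Mathematical Methods in the Social Sciences, K. Arrow, S. Karlin, and P. Suppes, eds., Stanford University Press, Stanford, 1960, Chap. 13.

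[15] L. B. Schwarz, *Economic order quantities for products with finite demand horizons*, AIIE Trans., 4 (1972), pp. 234–237.

[16] P. J. Schweitzer and A. Federgruen, *Geometric convergence of value-iteration in multichain Markov decision problems*, Adv. Appl. Probab., 11 (1979), pp. 188–217.

[17] A. F. Veinott, Jr., *On the optimality of (s, S) inventory policies: New conditions and a new proof*, SIAM J. Appl. Math., 14 (1966), pp. 1067–1083.

[18] A. F. Veinott, Jr., and H. Wagner, *Computing optimal (s, S) inventory policies*, Management Sci., 11 (1965), pp. 525–552.

[19] Y.-S. Zheng, *A simple proof for optimality of (s, S) policies in infinite-horizon inventory systems*, J. Appl. Probab., 28 (1991), pp. 802–810.
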